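# The Communication Complexity of Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several machines each hold part of a $p$-dimensional dataset and want its leading principal component. We determine how many bits they must exchange. For any fixed number of machines, two or more, and any relative eigenvalue gap $\gamma$ between $p^{-1/100}$ and a small constant, the answer is $\Theta(p\log p/\sqrt\gamma)$. The same answer holds, with no gap assumption, for capturing a $1-\gamma$ fraction of the optimal variance and for estimating the leading eigenvalue. The lower bound covers arbitrary messages and any number of rounds, a setting in which we know of no earlier bound above order $p$. Its proof bounds the likelihood ratio of a transcript from below by a determinant built from two averaged projection matrices. This determinant is almost constant on a complex disc, and the number of bits limits its growth outside the disc. The upper bound is attained by an accelerated power iteration that sends a constant number of bits per coordinate in each step.

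## 1 Introduction

Principal component analysis (PCA) is often applied to data stored on several machines, where communication is the main cost. If the local datasets are large and similar, one round of averaging is enough (Fan et al., 2019). Otherwise the machines must interact. Standard methods run a power, Lanczos or gradient iteration and exchange one vector per step (Garber et al., 2017; Alimisis et al., 2021). In dimension $p$ with relative eigenvalue gap $\gamma$, accelerated iterations take $O(\log p/\sqrt\gamma)$ steps. This count is optimal for algorithms that only see matrix-vector products (Simchowitz et al., 2018).

A machine, however, sees its whole dataset. It can send local eigenvectors, sketches or hashes, and it can take part in many rounds of a few bits each. Query lower bounds do not apply to such protocols. A lower bound on rounds would not determine their cost either, since a round may carry far fewer than $p$ bits. To our knowledge, it has been open whether $O(p)$ bits suffice for PCA, and more generally how its communication cost depends on $p$ and $\gamma$. We settle this question for a fixed number of machines and all gaps from an inverse polynomial in $p$ up to a small constant.

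### 1.1 Communication framework

Machine $k\in[K]$ holds a positive semidefinite $p\times p$ matrix $\Sigma_k$, the Gram matrix of its data. Let $\Sigma=\sum_k\Sigma_k$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and leading eigenvector $u_1$. We fix the scale by assuming $1\le\lambda_1\le2$.

The machines write bits on a public board and may use shared and private randomness. The contents of the board, called the *transcript*, determine who writes next. Each bit is an arbitrary measurable function of the writer's input, the transcript and the available randomness. The output is a function of the transcript and the shared randomness. The cost is the worst-case number of bits written. We consider three tasks.

- **Eigenvector.** Under the promise $\lambda_2\le(1-\gamma)\lambda_1$, output a unit vector $\hat u$ with $\langle\hat u,u_1\rangle^2\ge1/2$.
- **Variance.** Output a unit vector $\hat u$ with $\hat u^\top\Sigma\hat u\ge(1-\gamma)\lambda_1$.
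- **Eigenvalue.** Output $\hat\lambda\in[(1-\gamma)\lambda_1,\lambda_1]$.

The communication complexity of a task is the least cost of a protocol that succeeds with probability at least $2/3$ on every admissible input.

### 1.2 Closely related works and our contributions

The closest lower bound is the matrix-vector bound of Simchowitz et al. (2018). Dagan et al. (2019) and Price and Xun (2024) prove quadratic memory bounds for null vectors and for accurate principal components, but these concern a single pass over the data. Boutsidis et al. (2016) determine the communication needed for a Frobenius-norm guarantee. Their bounds are linear in $p$, and that guarantee need not locate $u_1$. Klartag and Regev (2011) and Wang (2026) treat unrestricted protocols for a different problem, in which one party holds a vector and the other a subspace.

Our main contribution is a lower bound of order $p\log p/\sqrt\gamma$ on the total number of bits. The hard input is a sum of two random projectors whose ranges nearly share a direction. A shared direction leads such a sum when the private parts are not aligned, a fact used for estimation by Li et al. (2024).

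The proof has two new components:

1. Conditionally on a slightly refined transcript, the relevant densities are bounded below by Gaussian densities, even on exponentially rare events.
2. Interaction almost conserves the traces of all powers of the product of the two averaged, centered projectors.

It also borrows several known devices. We use the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), the link between rotation invariance and Gaussianity (Diaconis et al., 1992; Geng and Nair, 2014), and sampling by random subspaces through hypercontractivity (Klartag and Regev, 2011). Our refinement of the transcript resembles the density restoration of Göös et al. (2017). The final extrapolation is in the spirit of the polynomial method of Razborov (2003).

We also give a matching protocol. Alimisis et al. (2021) bound the bits used by a quantized but unaccelerated method. An accelerated method with $O(\log p)$ bits per coordinate would exceed our lower bound by a logarithmic factor. We remove this factor by combining Nesterov's (1983) extrapolation with unbiased rounding (Alistarh et al., 2017) and a second-order form of differential coding (Tsitsiklis and Luo, 1987; Lin et al., 2022).

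### 1.3 Organization and notations

Section 2 describes the protocol, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the supplementary material.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle A,M\rangle=\operatorname{tr}(A^\top M)$. The standard Gaussian measure on $\mathbb R^p$ is $\varphi$, and $\|f\|_q$ is the norm in $L^q(\varphi)$. We write $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and relative entropy. The constants $c$, $C$ and those hidden in $\lesssim$ are absolute.

## 2 Methodology

### 2.1 Known eigenvalue range

Suppose that the machines know a number $\mu$ slightly below $\lambda_1$, with relative error of order $g$. Put $A_k=\Sigma_k/\mu$ and $A=\sum_kA_k$. The iteration $x_{s+1}=A(2x_s-x_{s-1})$ multiplies the leading component by $1+\Theta(\sqrt g)$ per step. It also damps components that oscillate quickly. The local products therefore vary smoothly with $s$, and each machine only needs to correct a linear extrapolation of its last two messages.

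Let $\xi>0$ be a small absolute constant. To encode a vector $R$ at step $s$, take the smallest power of two $h$ with
$$h\ge\xi\max\{\|R\|/\sqrt p,\ 2^{-s}/K\}.$$
Round each coordinate of $R$, independently and without bias, to one of the two nearest multiples of $h$. Call the result $\mathcal Q_s(R)$.

**Algorithm 1** (input $\mu,g$). Set $x_0=0$ and $z_{k,0}=z_{k,-1}=0$, and draw a shared uniform $x_1\in\{\pm1\}^p$. For $s=1,\dots,T=\lceil C\log(p/g)/\sqrt g\rceil$:

1. Put $y_s=2x_s-x_{s-1}$.
2. If $y_s\ne0$, each machine announces $y_s^\top A_ky_s/\|y_s\|^2$ to within $g/(2K)$. If the sum is at least $1+3g/2$, stop and return $y_s/\|y_s\|$.
3. Machine $k$ forms $R_{k,s}=A_ky_s-2z_{k,s-1}+z_{k,s-2}$ and announces $\mathcal Q_s(R_{k,s})$.
4. All machines set $z_{k,s}=2z_{k,s-1}-z_{k,s-2}+\mathcal Q_s(R_{k,s})$ and $x_{s+1}=\sum_kz_{k,s}$.

Any returned vector $u$ satisfies $u^\top\Sigma u\ge(1+g)\mu$.

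### 2.2 Unknown leading eigenvalue

We raise $\mu$ in steps of decreasing size. Coarse steps are cheap, so they can be repeated more often.

**Algorithm 2** (input $\gamma$). Set $\mu=1/2$ and $i_*=\lceil\log_2(16/\gamma)\rceil$. For $i=3,\dots,i_*$, run Algorithm 1 with $g=2^{-i}$ a total of $\lceil C(i_*-i+1)\rceil$ times. Whenever it returns a vector, store that vector as $\hat u$ and replace $\mu$ by $(1+g)\mu$. Output $\hat u$ and $\hat\lambda=\mu$.

## 3 Theory

### 3.1 Upper bound

**Theorem 1 (Sufficient communication).** *Let $2\le K\le p$ and $p^{-2}\le\gamma\le1/2$. Each of the three tasks can be solved with probability at least $0.9$ using $O(Kp\log p/\sqrt\gamma)$ bits.*

### 3.2 Lower bound

Let $p^{-1/100}\le\gamma\le10^{-5}$, and put
$$\varepsilon=16\sqrt\gamma,\qquad r=\lfloor(1-\varepsilon)p/2\rfloor,\qquad \eta=\gamma/4,\qquad\rho=1-\eta .$$
For $k=1,2$, the input $\Sigma_k=P_k$ is the projector onto the span of random vectors $X_{k,1},\dots,X_{k,r}$. Under the null law $\mathbb P_0$, all $2r$ vectors are independent with law $\varphi$. Under the planted law $\mathbb P_1$, the last vector of each machine is replaced by
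$$X_{k,r}=\sqrt\rho\,v+\sqrt\eta\,Z_k,$$
where $v,Z_1,Z_2$ are further independent vectors with law $\varphi$.

**Lemma 1 (Spectrum).** *With probability $1-o(1)$ as $p\to\infty$, we have $\lambda_1\le2-4\gamma$ under $\mathbb P_0$, while under $\mathbb P_1$*
$$\lambda_2\le2-4\gamma,\qquad v^\top\Sigma v\ge(2-0.6\gamma)\|v\|^2 .$$

**Theorem 2 (Necessary communication).** *There are absolute constants $c>0$ and $p_0$ such that the following holds for $p\ge p_0$. For every protocol of cost at most $cp\log p/\sqrt\gamma$, the laws of the transcript and shared randomness under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.05$. Moreover, any unit vector $\hat u$ output by the protocol satisfies*
$$\mathbb P_1\big(\langle\hat u,v\rangle^2>\sqrt p\big)\le0.05 .$$

**Corollary 1 (Communication complexity of PCA).** *Fix $K\ge2$. For large $p$ and $p^{-1/100}\le\gamma\le10^{-5}$, each of the three tasks has communication complexity $\Theta(p\log p/\sqrt\gamma)$.*

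In particular, $O(p)$ bits do not suffice even for a constant gap, and extra rounds do not help.

The form of the bound can be read from the proof. Let $\Delta_k$ be, roughly, the average of $(p/r)P_k-I$ over the null inputs consistent with a $B$-bit transcript. The likelihood ratio of the transcript is essentially at least $\det(I-\rho^2\Delta_1\Delta_2)^{-1/2}$. The function $\det(I-z\Delta_1\Delta_2)$ equals $1$ up to an error $p^{-\Omega(1)}$ on a disc of radius $1-O(\sqrt\gamma)$. It also behaves like a polynomial of degree $O(B/p)$. Passing to the unit disc therefore multiplies the error by about $\exp(O(\sqrt\gamma B/p))$. The determinant stays close to $1$ until $B$ is of order $p\log p/\sqrt\gamma$.

### 3.3 Extension to streaming PCA

Feed a streaming algorithm an orthonormal basis of the range of $P_1$, followed by one of $P_2$. An algorithm with $q$ passes and $S$ bits of memory then gives a protocol of cost $2qS$. In the range of Corollary 1, each task therefore requires $qS\gtrsim p\log p/\sqrt\gamma$. This includes eigenvalue estimation, where the output is a single number and $S$ may be far below $p$.

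## 4 Discussion

Our bounds match in $p$ and $\gamma$, but three questions remain. We do not prove that the factor $K$ in Theorem 1 is necessary. The lower bound needs $\gamma\ge p^{-1/100}$, and we have not optimized this exponent or the constants. Finally, we treat one principal component only, and the dependence on the number of components is open.

# Supplementary Material

## S1 Useful Results

**Proposition 1** (Busemann and Straus, 1960; Grinberg, 1991; Gardner, 2007). *Let $W$ be a uniformly random $k$-dimensional subspace of $\mathbb R^N$, with $1\le k<N$. Let $\sigma$ and $\sigma_W$ be the uniform probability measures on the unit spheres of $\mathbb R^N$ and $W$. Every bounded Borel function $h\ge0$ satisfies*
$$\mathbb E\Big(\int h\,d\sigma_W\Big)^N\le\Big(\int h^{N/k}d\sigma\Big)^k .$$

This is their inequality for volumes of sections, applied to the star-shaped set with radial function $h^{1/k}$.

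For $s\in[0,1]$, let $\mathcal T_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}Z)$ with $Z\sim\varphi$. This operator multiplies Hermite polynomials of degree $\ell$ by $s^\ell$. If $X$ has $\varphi$-density $f$ and is independent of $Z$, then $sX+\sqrt{1-s^2}Z$ has $\varphi$-density $\mathcal T_sf$.

**Proposition 2** (Nelson, 1973). *We have $\|\mathcal T_sf\|_2\le\|f\|_{1+s^2}$. Consequently, jointly Gaussian $Y,Y'\sim\varphi$ with cross-covariance $sI$, $|s|\le1$, satisfy $\mathbb P(Y,Y'\in\mathcal B)\le\varphi(\mathcal B)^{2/(1+|s|)}$.*

**Proposition 3** (Davidson and Szarek, 2001). *For $q\le p$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.*

## S2 Proof of Theorem 1

**Lemma 2 (One run).** *If $g\le1/8$ and $1+16g\le\lambda_1/\mu\le1+32g$, then Algorithm 1 returns a vector with probability at least $0.1$.*

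We claim that level $i$ of Algorithm 2 starts with $\lambda_1\le(1+32g)\mu$, where $g=2^{-i}$. This holds for $i=3$. While $\lambda_1>(1+16g)\mu$, each run succeeds with conditional probability at least $0.1$. Sixteen successes give $\lambda_1\le(1+16g)\mu$, which is the claim for level $i+1$. By a Chernoff bound, level $i$ fails with probability at most $2^{-(i_*-i)}/20$ when $C$ is large.

Thus, with probability at least $0.9$, the algorithm ends with $\hat u^\top\Sigma\hat u\ge\mu\ge(1-\gamma)\lambda_1$. This solves the variance and eigenvalue tasks. Under the gap promise, $\hat u^\top\Sigma\hat u\le\lambda_1-\gamma\lambda_1(1-\langle\hat u,u_1\rangle^2)$. Running with $\gamma/2$ therefore solves the eigenvector task.

For the cost, $\mathcal Q_s(R)/h$ is an integer vector of norm at most $(1+1/\xi)\sqrt p$, so it takes $O(p)$ bits. Norms grow by a factor of at most $CK$ per step, so the exponent of $h$ takes $O(\log p)$ bits. So does each scalar in step 2. The total is
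$$O\Big(Kp\log p\sum_{i\le i_*}(i_*-i+1)2^{i/2}\Big)=O(Kp\log p/\sqrt\gamma).\qquad\square$$

### S2.1 Proof of Lemma 2

For $s\ge1$, let $e_{k,s}=z_{k,s}-A_ky_s$ be the rounding error and let $e_s=\sum_ke_{k,s}$. Put $e_0=x_1$, and set all other vectors with index at most $0$ to zero. Then $x_{s+1}=Ay_s+e_s$. After the algorithm stops, continue this recursion with zero errors.

Let $\chi_s$ indicate that tests $1,\dots,s$ did not stop the algorithm. Define
$$V_0=1,\qquad V_s=\chi_s\,\xi^2\Big(4^{-s}+\frac1p\sum_k\|R_{k,s}\|^2\Big).$$
The $e_s$ are martingale differences with conditional covariance at most $V_sI$. Also $\sum_k\mathbb E\|e_{k,s}\|^2\le p\,\mathbb EV_s$.

Work in an eigenbasis of $A$, with eigenvalues $a_i\in[0,1+32g]$. Let $\zeta_\pm(a)=a\pm\sqrt{a^2-a}$, and put
$$G_n=\sum_{l=0}^n\zeta_+^l\zeta_-^{n-l},\qquad G_{-1}=0,\qquad\Gamma_n=2G_n-G_{n-1}.$$
Solving the recursion gives
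$$y_{s,i}=\sum_{l<s}\Gamma_{s-1-l}(a_i)\,e_{l,i}.\tag{1}$$
Let $\theta=\zeta_+(1+9g)$. For $a\ge1$ we have $\log\zeta_+(a)=\frac12\log a+\operatorname{arsinh}\sqrt{a-1}$. Hence
$$\zeta_+(1+4g)\,e^{\sqrt g/2}\le\theta\le\zeta_+(a_1)\,e^{-\sqrt g/2}.$$
For a nonnegative random sequence $q$, write $[q]=\sum_{s=0}^T\theta^{-2s}\mathbb Eq_s$.

*Low modes.* Call $i$ low if $a_i\le1+4g$. For such eigenvalues, $|G_n|\le(n+1)\theta^ne^{-n\sqrt g/2}$. For $a<1$ we also have $|G_n|\le a^{n/2}/\sqrt{1-a}$. These two bounds give $\sum_n\theta^{-2n}(g+|1-a|)^2\Gamma_n^2\le C$. By (1),
$$q_s:=\sum_{i\text{ low}}(g+|1-a_i|)^2y_{s,i}^2\quad\text{satisfies}\quad[q]\le Cp[V].\tag{2}$$

*High modes.* If $\chi_s=1$, then $\sum_i(a_i-1-2g)y_{s,i}^2\le0$. Therefore
$$g^2\sum_{i\text{ not low}}y_{s,i}^2\le q_s,\qquad\|(A-I)y_s\|^2\le Cq_s.\tag{3}$$

*Rounding errors.* Put $d_s=x_{s+1}-2x_s+x_{s-1}=(A-I)y_s+e_s$. Then
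$$R_{k,s}=A_k(2d_{s-1}-d_{s-2})-2e_{k,s-1}+e_{k,s-2}.$$
Since $\sum_kA_k^2\preceq25I$, (2) and (3) give $[V]-1\le C\xi^2[V]$. Choose $\xi$ so that $[V]\le1+1/400$.

*Leading mode.* For $a=a_1$ we have $\Gamma_n=G_{n+1}/a_1$, so $\Gamma_{n+1}\ge\zeta_+(a_1)\Gamma_n$. By (1), $y_{T,1}/\Gamma_{T-1}$ equals $e_{0,1}$ plus a term with second moment at most $1/400$. The Paley–Zygmund inequality gives $\mathbb P(|e_{0,1}|\ge1/2)\ge3/16$. Hence $|y_{T,1}|\ge\zeta_+(a_1)^{T-1}/2$ with probability at least $3/16-0.04$.

By (2), $q_T\le Cp\theta^{2T}$ with probability at least $0.96$. If both events occur and $\chi_T=1$, then (3) gives $g^2e^{T\sqrt g}\le Cp$. This is false for our choice of $T$. $\square$

## S3 Proof of Theorem 2

By conditioning on all randomness, we may assume that the protocol is deterministic. We pad it to exactly $B$ bits. Expectations refer to $\mathbb P_0$, and all asymptotic bounds are uniform in $\gamma$ and in the protocol. Set
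$$w=p^{1/200},\quad L=1+3\varepsilon,\quad\Lambda=\frac{\log w}{56\,\varepsilon},\quad n=\lceil w^{24}\rceil,\quad m=\lceil w^{82}\rceil .$$
Then $1/\varepsilon\le w$, $1/\eta\le4w^2$, $\Lambda\le w^2$ and $\Lambda\to\infty$. We choose $c$ so that $B\le\Lambda p/9000$. The theorem follows from four lemmas, proved in Sections S3.1 to S3.4.

**Lemma 3 (Refined transcript).** *There is a filtration $\mathcal G_0\subset\dots\subset\mathcal G_{B+2}=\mathcal F$, generated by functions of the $X_{k,i}$ and with $\mathcal G_0$ trivial, such that the transcript is $\mathcal F$-measurable and the two machines' vectors are independent given $\mathcal F$. With*
$$\Delta_k(s)=\mathbb E[X_{k,r}X_{k,r}^\top-I\mid\mathcal G_s],\qquad\Delta_k=\Delta_k(B+2),$$
*the following hold.*

*(a) $\operatorname{tr}\Delta_k=0$ and $-I\preceq\Delta_k(s)\preceq LI$. At each step, at most one of $\Delta_1(s),\Delta_2(s)$ changes.*

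*(b) $\mathbb E[\,|\langle\Delta_k-\Delta_k(s),M\rangle|\mid\mathcal G_s]\le9p^{-1/2}\|M\|_F$ for every symmetric $\mathcal G_s$-measurable $M$.*

*(c) Given $\mathcal F$, the vector $X_{k,r}$ has an even $\varphi$-density $f_k$, and*
$$\mathbb E\sum_k\|\Delta_k\|_F^2\le30\,\mathbb E\sum_k\log\|f_k\|_{3/2}\le\Lambda/100 .$$

*(d) Some $n$ vectors of machine $k$ form a matrix whose law $\mu_k$ given $\mathcal F$ is invariant under right multiplication by orthogonal matrices, has column law $f_k\varphi$, and satisfies $\mathbb E\,\mathrm{KL}(\mu_k\,\|\,(f_k\varphi)^{\otimes n})\lesssim w^{-32}$.*

Let $Q=\Delta_1\Delta_2$. Let $\Omega_1$ be the event that $\sum_k\|\Delta_k(s)\|_F^2\le\Lambda$ for all $s$. By (c) and Doob's inequality, $\mathbb P_0(\Omega_1)\ge0.99$.

**Lemma 4 (Conservation of traces).** *For all $\ell\ge1$,*
$$\mathbb E\big[\,|\operatorname{tr}Q^\ell|\,1_{\Omega_1}\big]\lesssim\ell^3L^{2\ell}\Lambda^3p^{-1/14}.$$

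**Lemma 5 (Extrapolation).** *Suppose that $\|Q\|\le e^{6\varepsilon}$, $\|Q\|_*\le\Lambda$ and*
$$\Xi:=\sum_{\ell\ge1}\ell^{-1}e^{-7\varepsilon\ell}|\operatorname{tr}Q^\ell|\le w^{-4}.$$
*Then, uniformly over $|z|\le1$, we have $\det(I-zQ)=1+o(1)$ and $\|(I-zQ)^{-1}\|\lesssim w^4$.*

Put $\tilde f_k=\mathcal T_{\sqrt\rho}f_k$ and $S_k=I+\rho\Delta_k$. Let $N_k=N(0,S_k)$, with $\varphi$-density $\bar f_k$.

**Lemma 6 (Gaussian minorization).** *Suppose that $\|\Delta_k\|_F^2\le\Lambda$, $\|f_k\|_{3/2}\le e^\Lambda$ and $\mathrm{KL}(\mu_k\|(f_k\varphi)^{\otimes n})\le w^{-31}$. For large $p$, the set $\mathcal B_k=\{\tilde f_k<0.99\bar f_k\}$ satisfies $N_k(\mathcal B_k)\le e^{-w^7}$.*

Since $L^2\le e^{6\varepsilon}$, Lemma 4 gives $\mathbb E[\Xi1_{\Omega_1}]\lesssim\varepsilon^{-3}\Lambda^3p^{-1/14}\le w^{-5}$. On $\Omega_1$ we have $\|Q\|_*\le\|\Delta_1\|_F\|\Delta_2\|_F\le\Lambda$. By Lemma 3 and Markov's inequality, all hypotheses of Lemmas 5 and 6 hold on an event $\Omega\in\mathcal F$ with $\mathbb P_0(\Omega)\ge0.98$.

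Work on $\Omega$ and define
$$H=S_1^{-1}+S_2^{-1}-I=S_1^{-1}(I-\rho^2Q)S_2^{-1}.$$
If $\rho$ is replaced in this formula by any number in $[0,\rho]$, the matrix stays symmetric and, by Lemma 5, nonsingular. It equals $I$ at $0$, so $H$ is positive definite. Multiplying the two Gaussian densities gives
$$\bar f_1\bar f_2\,\varphi=\det(I-\rho^2Q)^{-1/2}\,\nu,\qquad\nu=N(0,H^{-1}),\qquad\|H^{-1}\|\lesssim w^4.\tag{4}$$
Since $H^{-1}S_1^{-1}=S_2(I-\rho^2Q)^{-1}$ and $\operatorname{tr}S_2=p$,
$$2\,\mathrm{KL}(\nu\|N_1)=\operatorname{tr}\big(\rho^2S_2Q(I-\rho^2Q)^{-1}\big)-\log\det S_2+\log\det(I-\rho^2Q).$$
The first term is $O(\Lambda w^4)$ and the last is $o(1)$. The middle term is at most $\Lambda/\eta$, because $\operatorname{tr}\Delta_2=0$, $S_2\succeq\eta I$ and $x-\log(1+x)\le x^2/(1+x)$. Thus $\mathrm{KL}(\nu\|N_1)\lesssim w^6$, and likewise for $N_2$. By Lemma 6,
$$\nu(\mathcal B_k)\le\frac{\mathrm{KL}(\nu\|N_k)+\log2}{\log(1/N_k(\mathcal B_k))}\lesssim w^{-1}.\tag{5}$$

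Let $\mathcal M$ be the symmetric kernel of $\mathcal T_{\sqrt\rho}$ with respect to $\varphi$. The joint law of the $X_{k,i}$ and $v$ under $\mathbb P_1$ has density $\mathcal M(X_{1,r},v)\mathcal M(X_{2,r},v)$ with respect to $\mathbb P_0\otimes\varphi$. By conditional independence, its expectation given $\mathcal F$ and $v$ is $\tilde f_1(v)\tilde f_2(v)$. Let $\mathcal E$ be an event determined by $\mathcal F$ and $v$. Then (4) and (5) give
$$\mathbb P_1(\mathcal E)\ge0.98\,\mathbb E\Big[1_\Omega\int1_{\mathcal E}\,\nu(dv)\Big]-o(1).$$

If $\mathcal E$ depends only on the transcript, this yields $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-0.04-o(1)$, which proves the first claim. For $\mathcal E=\{\langle\hat u,v\rangle^2\le\sqrt p\}$, the inner integral is $1-O(w^4/\sqrt p)$ on $\Omega$. Hence $\mathbb P_1(\mathcal E)\ge0.96-o(1)$, which proves the second. $\square$

### S3.1 Proof of Lemma 3

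*Step 1: conditioning one machine.* Drop the index $k$ and fix $0\le j\le m$. Let $\Pi_j$ project onto the span of $X_1,\dots,X_j$. Given these vectors, the range of $P-\Pi_j$ is a uniform $(r-j)$-dimensional subspace of a $(p-j)$-dimensional space. Given also $P$, three parts of $X_r$ are independent:

- $\Pi_jX_r$ is standard Gaussian in the range of $\Pi_j$;
- $\|(I-\Pi_j)X_r\|^2$ has the $\chi^2_{p-j}$ law;
- the direction of $(I-\Pi_j)X_r$ is uniform in the range of $P-\Pi_j$.

Therefore
$$D^{(j)}:=\mathbb E[X_rX_r^\top-I\mid P,X_1,\dots,X_j]=\Pi_j+\frac{p-j}{r-j}(P-\Pi_j)-I.$$
This matrix has trace zero and eigenvalues in $[-1,(p-r)/(r-m)]\subset[-1,L]$.

Now condition on $X_1,\dots,X_j$ and on an event $\{P\in\mathcal A\}$ of conditional probability $\pi>0$. Only the law of the direction changes. By Hölder's inequality, Proposition 1 and $(p-j)/(r-j)\le3$, a bounded function $h\ge0$ of the direction has mean at most $\pi^{-1/(p-j)}\|h\|_{L^3(\sigma)}$. By duality, $X_r$ has a $\varphi$-density $f$ with $\|f\|_{3/2}\le\pi^{-1/(p-j)}$. This density is even.

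Write its covariance as $I+\Delta$. Gaussian laws maximize entropy at a given covariance, and $x-\log(1+x)\ge x^2/5$ on $(-1,3/2]$. Together with Jensen's inequality, this gives
$$\|\Delta\|_F^2\le10\,\mathrm{KL}(f\varphi\|\varphi)\le30\log\|f\|_{3/2}\le\frac{30\log(1/\pi)}{p-j}.\tag{6}$$

*Step 2: extra bits.* Every transcript corresponds to a product event $\{P_1\in\mathcal A_1,P_2\in\mathcal A_2\}$. The machines thus remain conditionally independent, and a bit changes only its writer's conditional law. Let $\bar D_k$ be the mean of $D_k^{(0)}$ given the current transcript. The entropy of a transcript is at most its expected length. So (6) with $j=0$ shows that every finite protocol satisfies
$$\mathbb E\sum_k\|\bar D_k\|_F^2\le\frac{30}p\,\mathbb E[\text{length}].\tag{7}$$

Call machine $k$ *clean* if $Y=\langle D_k^{(0)}-\bar D_k,M\rangle$ has conditional mean absolute value at most $8/\sqrt p$ for every symmetric $M$ with $\|M\|_F=1$. Otherwise, pick a violating $M$ and let the machine write $1\{Y>0\}$. The resulting increment of $\langle\bar D_k,M\rangle$ has the same mean absolute value as $Y$. Hence this bit raises the conditional expectation of $\|\bar D_k\|_F^2$ by at least $64/p$. By (7), both machines are clean at the start.

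After each original bit, let its writer send such extra bits until it is clean again. Truncate this protocol at any finite length, and let $E$ be the expected number of extra bits. Orthogonality of martingale increments and (7) give $64E\le30(B+E)$, so $E\le B$. The untruncated protocol therefore ends almost surely, and its transcript has entropy at most $2B$.

For $s\le B$, let $\mathcal G_s$ be generated by the transcript after the $s$-th original bit and its extra bits.

*Step 3: pinning.* For one machine, consider the mutual information $\iota(j)=I(X_{j+1};\mathcal G_B,X_1,\dots,X_j)$. The vectors are exchangeable given $\mathcal G_B$, so $\iota$ is nondecreasing. They are unconditionally independent, so $\sum_{j<r}\iota(j)\le2B$. Thus $\iota(m+n)\le6B/p\le\Lambda$.

Condition on $\mathcal G_B$ and $X_1,\dots,X_j$. The expected relative entropy between the law of $(X_{j+1},\dots,X_{j+n})$ and the product of its marginals is
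$$\sum_{l=0}^{n-1}\big(\iota(j+l)-\iota(j)\big)\le n\big(\iota(j+n)-\iota(j)\big).$$
The average over $0\le j<m$ is at most $n^2\Lambda/m\lesssim w^{-32}$. For each machine, fix an index $j_k$ that meets this bound.

Obtain $\mathcal G_{B+1}$ by revealing the first $j_1$ vectors of machine 1, and $\mathcal F$ by also revealing the first $j_2$ vectors of machine 2. This preserves conditional independence. An orthogonal mixing of one machine's unrevealed vectors preserves their Gaussian law and the projector. This proves (d).

Part (a) follows from Step 1, since $\Delta_k=\mathbb E[D_k^{(j_k)}\mid\mathcal F]$. Given the revealed vectors, the transcript has probability $\pi_1\pi_2$ in the notation of Step 1, and its conditional entropy is at most $2B$. So (6) gives (c), because $60B/(p-m)\le\Lambda/100$.

For (b), note that
$$D^{(j)}-D^{(0)}=-\frac{p-r}{r-j}\Big(\Pi_j-\frac jrP\Big).$$
Given $P$, the matrix $\Pi_j$ is a sum of $j$ terms $qq^\top$, with each $q$ uniform on the unit sphere of the range of $P$. Each $q^\top Mq$ has variance at most $2\|M\|_F^2/r^2$. Hence, given both projectors, $\langle D^{(j)}-D^{(0)},M\rangle$ has mean absolute value at most $\sqrt2Lm\|M\|_F/r\le\|M\|_F/\sqrt p$. Cleanliness and Jensen's inequality now give (b) for $s\le B$. At $s=B+1$, the matrix $\Delta_1$ is already determined, and machine 2 has the same conditional law as at $s=B$. $\square$

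### S3.2 Proof of Lemma 4

Let $\delta=9/\sqrt p$ and $h=\delta^{1/7}$. Stop the two martingales when $\sum_k\|\Delta_k(s)\|_F^2$ first exceeds $\Lambda$, or at time $B+2$. Divide the time up to this point into windows. A window ends as soon as either martingale has moved by more than $h$ in Frobenius norm since the window began.

For one window, denote the initial values by $a,b$ and the increments by $\alpha,\beta$. Then $\|a\|_F^2,\|b\|_F^2\le\Lambda$. Only one martingale moves at the last step, so $\min(\|\alpha\|_F,\|\beta\|_F)\le h$. By optional stopping,
$$\mathbb E\sum_{\text{windows}}\big(\|\alpha\|_F^2+\|\beta\|_F^2\big)\le\Lambda.\tag{8}$$
The expected number of windows is therefore at most $1+\Lambda/h^2$. Write $\mathbb E'$ for expectation given the past at the start of the window. Lemma 3(b) and Jensen's inequality give $\mathbb E'|\langle\alpha,M\rangle|\le\delta\|M\|_F$ for any symmetric $M$ known at that time, and likewise for $\beta$.

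Put $F(x,y)=\operatorname{tr}\big((a+x\alpha)(b+y\beta)\big)^\ell$ on $[0,1]^2$. Both factors have operator norm at most $L$. The change of the trace over the window is
$$[F(1,0)-F(0,0)]+[F(0,1)-F(0,0)]+\int_0^1\!\!\int_0^1F_{xy}\,dx\,dy .$$

*The mixed term.* The quantity $F_{xy}(0,0)$ is bilinear in $(\alpha,\beta)$, with coefficients known at the start of the window. The two martingales never move together, so products of their entries are martingales. Hence $\mathbb E'F_{xy}(0,0)=0$. Moreover,
$$|F_{xy}(0,0)|\le\ell^2L^{2\ell}\|\alpha\|_F\|\beta\|_F\le\ell^2L^{2\ell}h\max(\|\alpha\|_F,\|\beta\|_F).$$
By orthogonality and (8), the sum of these terms over all windows has $L^2$ norm at most $\ell^2L^{2\ell}h\sqrt\Lambda$.

Each third derivative of $F$ is a sum of at most $\ell^3$ traces, so
$$|F_{xy}(x,y)-F_{xy}(0,0)|\le\ell^3L^{2\ell}\|\alpha\|_F\|\beta\|_F(\|\alpha\|_F+\|\beta\|_F)\le2\ell^3L^{2\ell}h(\|\alpha\|_F^2+\|\beta\|_F^2).$$
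By (8), these remainders contribute at most $2\ell^3L^{2\ell}h\Lambda$ in expectation.

*The pure terms.* By symmetry it suffices to treat $F(1,0)-F(0,0)$. We have $F_x(0,0)=\ell\langle\alpha,b(ab)^{\ell-1}\rangle$, so $\mathbb E'|F_x(0,0)|\le\ell L^{2\ell}\delta\sqrt\Lambda$.

In each trace appearing in $F_{xx}(x,0)$, both copies of $\alpha$ have a copy of $b$ on either side, cyclically. Writing $b=|b|^{1/2}\operatorname{sign}(b)|b|^{1/2}$ gives
$$|F_{xx}(x,0)|\le\ell^2L^{2\ell}\big\||b|^{1/2}\alpha|b|^{1/2}\big\|_F^2=\ell^2L^{2\ell}\sum_{i,i'}|b_i||b_{i'}|\alpha_{ii'}^2,$$
where we use an eigenbasis of $b$ with eigenvalues $b_i$. Pairs with $\min(|b_i|,|b_{i'}|)\le h$ contribute at most $Lh\|\alpha\|_F^2$ to the sum. There are at most $\Lambda^2/h^4$ other pairs. For each of them, $|\alpha_{ii'}|\le2L$ and $\mathbb E'|\alpha_{ii'}|\le\delta$. Therefore
$$\mathbb E'|F(1,0)-F(0,0)|\lesssim\ell^2L^{2\ell}\big(h\,\mathbb E'\|\alpha\|_F^2+\delta\Lambda^2h^{-4}\big).$$

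The trace starts at zero. Summing over the windows, its stopped value has mean absolute value
$$O\big(\ell^3L^{2\ell}\Lambda^3(h+\delta h^{-6})\big)=O\big(\ell^3L^{2\ell}\Lambda^3p^{-1/14}\big).$$
On $\Omega_1$, the stopped value is $\operatorname{tr}Q^\ell$. $\square$

### S3.3 Proof of Lemma 5

Consider the polynomials $D(z)=\det(I-zQ)$ and $J(z)=D(z)(I-zQ)^{-1}$, the adjugate. The singular values satisfy $s_i(I-zQ)\le1+|z|s_i(Q)$, so both $|D(z)|$ and $\|J(z)\|$ are at most $e^{\Lambda|z|}$. Cauchy's estimate on $|z|=8$ bounds their coefficients of degree $\ell>8\Lambda$ by $(e/8)^\ell$. These coefficients contribute $o(1)$ on the unit disc.

On $|z|=e^{-7\varepsilon}$ we have $\|zQ\|\le e^{-\varepsilon}$ and $|\log D(z)|\le\Xi$. So on that circle, $|D(z)-1|\le2w^{-4}$ and $\|J(z)\|\le4w$. For $\ell\le8\Lambda$, Cauchy's estimate on this circle loses a factor of at most $e^{56\varepsilon\Lambda}=w$. Thus, for $|z|\le1$,
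$$|D(z)-1|\le16\Lambda w^{-3}+o(1)=o(1),\qquad\|J(z)\|\le4(8\Lambda+1)w^2+o(1)\lesssim w^4.\qquad\square$$

### S3.4 Proof of Lemma 6

Drop the index $k$.

*Step 1: a central limit bound.* Put $s_0=\Lambda^{-1/2}$. Proposition 2 and interpolation between $L^1$ and $L^{3/2}$ give
$$\|\mathcal T_{s_0}f\|_2\le\|f\|_{1+s_0^2}\le\|f\|_{3/2}^{3s_0^2}\le e^3.$$
The $\varphi$-density of $N(0,I+s_0^2\Delta)$ has squared $L^2$ norm $\det(I-s_0^4\Delta^2)^{-1/2}\le2$. These two densities are even and have the same covariance. Their difference therefore has no Hermite component of degree below $4$. Applying $\mathcal T_{s/s_0}$ gives, for $s\le s_0$,
$$\mathrm{TV}\big((\mathcal T_sf)\varphi,\ N(0,I+s^2\Delta)\big)\lesssim\Lambda^2s^4.\tag{9}$$

Let $(Y_1,\dots,Y_n)\sim\mu$, and let $Z\sim\varphi$ be independent of it. By rotation invariance, $\sqrt{\rho/n}\sum_iY_i+\sqrt\eta Z$ has law $\tilde f\varphi$. By Pinsker's inequality, making the $Y_i$ independent changes this law by at most $w^{-31/2}$ in total variation.

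Now replace the $Y_i$ one at a time by $N(0,I+\Delta)$ vectors. Group the summand being replaced with $\sqrt\eta Z$. The cost of a replacement is then bounded by (9) with $s^2=\rho/(\rho+n\eta)\le1/(n\eta)\le s_0^2$. The final law is $N$, so
$$\mathrm{TV}(\tilde f\varphi,N)\lesssim w^{-31/2}+\frac{\Lambda^2}{n\eta^2}\lesssim w^{-31/2}.$$

*Step 2: rare events.* Put $n'=\lceil w^{15}\rceil$. Let $U$ be the $p\times n'$ matrix with columns $\sqrt\rho\,Y_i+\sqrt\eta\,Z_i$, where the $Z_i\sim\varphi$ are new independent vectors. By Step 1 and the hypothesis on $\mu$, the law of $U$ is within $O(n'w^{-31/2})=o(1)$ of $N^{\otimes n'}$ in total variation. It is also invariant under right rotations.

Let $\mathcal B$ be any Borel set with $\tau=N(\mathcal B)\ge e^{-w^7}$. Let $\Phi(U)$ be the fraction of unit vectors $a\in\mathbb R^{n'}$ with $Ua\in\mathcal B$. Rotation invariance gives
$$\mathbb E\,\Phi(U)=\int_{\mathcal B}\tilde f\,d\varphi.$$
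Under $N^{\otimes n'}$, the variable $\Phi$ has mean $\tau$. For independent uniform unit vectors $a,a'$, Proposition 2 bounds its second moment by
$$\mathbb E\,\tau^{2/(1+|\langle a,a'\rangle|)}\le\tau^2\,\mathbb E\,e^{2w^7|\langle a,a'\rangle|}=(1+o(1))\tau^2 .$$
The last step holds because $\sqrt{n'}\langle a,a'\rangle$ is sub-Gaussian with an absolute constant and $w^7=o(\sqrt{n'})$.

Thus $\Phi/\tau\to1$ in probability under $N^{\otimes n'}$, and hence also under the law of $U$. Since $\Phi\ge0$,
$$\int_{\mathcal B}\tilde f\,d\varphi\ge(1-o(1))\,N(\mathcal B).$$
The set $\{\tilde f<0.99\bar f\}$ would violate this bound if its $N$-measure were at least $e^{-w^7}$. $\square$

## S4 Proofs of Lemma 1 and Corollary 1

### S4.1 Proof of Lemma 1

Under $\mathbb P_0$, let $X$ be the $p\times2r$ matrix of all the vectors. By Proposition 3, its singular values lie in $[\varepsilon\sqrt p/4,\,2\sqrt p]$ with probability at least $1-2e^{-\varepsilon^2p/32}$.

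Unit vectors $a,b$ in the ranges of $P_1,P_2$ are images under $X$ of coefficient vectors with disjoint supports and norms at least $1/(2\sqrt p)$. Hence $\|a-b\|^2\ge\varepsilon^2/32$, and
$$\lambda_1\le1+\|P_1P_2\|\le2-\varepsilon^2/64=2-4\gamma .$$

Under $\mathbb P_1$, deleting $X_{1,r}$ leaves independent standard Gaussian vectors and changes $P_1$ by a matrix of rank one. Interlacing then gives $\lambda_2\le2-4\gamma$. The squared cosine between $v$ and $X_{k,r}$ is $\rho+O_{\mathbb P}(p^{-1/2})$, so $v^\top\Sigma v/\|v\|^2\ge2-\gamma/2-o_{\mathbb P}(\gamma)$. $\square$

### S4.2 Proof of Corollary 1

The upper bounds follow from Theorem 1. For the lower bounds, give $P_1$ and $P_2$ to two machines and zero to the others. Then $1\le\lambda_1\le2$ always. Suppose that a protocol costs at most $(c/2)p\log p/\sqrt\gamma$.

By Lemma 1, with probability $1-o(1)$ we have $(1-\gamma)\lambda_1\ge2-2.6\gamma$ under $\mathbb P_1$ and $\lambda_1\le2-4\gamma$ under $\mathbb P_0$. A protocol for the eigenvalue task would thus distinguish the two laws with advantage $1/3-o(1)$. So would a protocol for the variance task, once each machine announces $\hat u^\top P_k\hat u$ to within $\gamma/4$ using $O(\log p)$ more bits. Both conclusions contradict Theorem 2.

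For the eigenvector task, Lemma 1 shows that the gap promise holds under $\mathbb P_1$ with probability $1-o(1)$. On the same event, the squared sine of the angle between $v$ and $u_1$ is at most $0.6\gamma/(4\gamma)=0.15$. By Theorem 2, with probability at least $0.95-o(1)$ we also have $|\langle\hat u,v\rangle|/\|v\|=o(1)$. In that case $\langle\hat u,u_1\rangle^2\le0.15+o(1)<1/2$, and the protocol fails. $\square$
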